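# GAME SELECTS THE GLOBALLY FLATTEST MINIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive methods differ in how long they remember past gradients. GAME replaces the exponential average of ADAM by a linearly weighted one, in the hope of searching further and settling in flatter regions. We prove a global form of this claim for momentum-free GAME on non-convex interpolation problems that satisfy a reachability condition. For learning rates $\alpha t^{-a}$ with $0<a<1/2$, and however small $\alpha$ is, almost every run that fits the data tunes its step size to the edge of stability of the flattest minimizer in the whole landscape. It then spends almost all of its time at minimizers that are nearly as flat, even if it starts next to a sharp minimizer in another basin. With large batches, flatness is measured by the top eigenvalue of the preconditioned Hessian. For the scalar version of GAME the selection is exact at every batch size of at least two, with flatness measured by a Lyapunov exponent. Small constant learning rates give the same results up to a small error. No noise is added to the mini-batch gradients. The exponent $1/2$ is sharp, and ADAM and AMSGRAD with the same decaying learning rates can stay at a sharp minimizer forever.

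**Index Terms**— adaptive methods, second-order estimate, flat minima, edge of stability, Lyapunov exponent

## 1. INTRODUCTION

A non-convex training loss usually has many global minimizers, and the optimizer decides which one is returned. Flat minimizers have long been associated with good generalization [1]. It is therefore natural to ask whether a practical optimizer can find the flattest one.

Wang et al. [2] proposed GAME with a goal of this kind. They argued that AMSGRAD [3] freezes its second-order estimate before the search is over, while ADAM [4] reacts so quickly that it leaves flat regions. GAME weights the $i$-th squared gradient in proportion to $i+1$; related weights appear in [5, 6]. The analysis in [2] bounds the gradient norm and does not say which minimizer is found.

Most existing results on the choice of minimizer are local. Stochastic gradient descent (SGD) cannot converge to a minimizer that is unstable at its step size [7]. Chemnitz and Engel [8] characterized stability by a Lyapunov exponent, and showed that every stable minimizer remains a possible limit. Adaptive methods operate at the edge of stability of the region they currently occupy [9, 10]. Noise makes SGD and ADAM drift toward lower sharpness along a manifold of minimizers [11, 12, 13], and damped Polyak step sizes reach local minima of sharpness [14]. Such a drift does not cross a loss barrier. Results that compare different basins concern SGD with non-vanishing noise. They use either large deviations on exponentially long time scales [15], or truncated heavy-tailed noise, which favors the widest basin [16].

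We show that the memory of GAME compares all minimizers at once. The mechanism has three parts.

- While *some* minimizer is stable, the iterate finds it after accumulating only a bounded sum of squared gradients. The second-order estimate then decays, and the step size grows.
- When the current minimizer becomes unstable, the loss spikes. A long memory hardly reacts to one spike, so the step size stays large while the iterate moves elsewhere.
- The growth stops only when the last stable minimizer becomes marginal. By then all sharper minimizers repel the iterate.

Feedback toward an instability [17] and bursting near an invariant set [18] are known phenomena. Our proofs also use classical ideas on random matrix products [19], moment exponents [20, 8] and the decorrelation of adaptive step sizes [21]. To our knowledge, the global selection theorem and its threshold are new.

## 2. ALGORITHM

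### 2.1. Notations

Products, quotients, roots and minima of vectors are element-wise. We write $\|\cdot\|$ for the Euclidean or operator norm. The parameter domain $\mathcal F\subset\mathbb R^d$ is a compact box, and $\Pi$ is the projection onto it. For a box, this projection is the same in every diagonal metric.

The input $x$ has a positive bounded density on a convex body $X\subset\mathbb R^m$ that contains $0$. The residual $r(\theta,x)$ is the prediction minus the label. For a batch $\xi=(x_1,\dots,x_b)$ of $b\ge2$ independent inputs, let

$$f(\theta)=\tfrac12\mathbb E\,r(\theta,x)^2,\qquad g(\theta,\xi)=\frac1b\sum_{i=1}^b r(\theta,x_i)\nabla_\theta r(\theta,x_i).$$

The set of minimizers is $Z=\{\theta\in\mathcal F:f(\theta)=0\}$. We write $z_t$ for a point of $Z$ nearest to the iterate $\theta_t$. The upper density of a set of times is the upper limit of the fraction of $\{1,\dots,T\}$ that it occupies.

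### 2.2. The GAME Method

Fix $\theta_1\in\mathcal F\setminus Z$, $v_0>0$ and $\alpha_t=\alpha(t+1)^{-a}$. With independent batches and $g_t=g(\theta_t,\xi_t)$, the update is

$$v_t=\frac{t\,v_{t-1}+g_t^2}{t+2},\qquad \eta_t=\min\Big\{\frac{\alpha_t}{\sqrt{v_t}},\ \bar\eta\Big\},\qquad \theta_{t+1}=\Pi(\theta_t-\eta_tg_t). \tag{1}$$

This is the method of [2] without momentum and with a positive initial estimate. The cap $\bar\eta$ takes the place of the stability constant $\epsilon$ and may be arbitrarily large. We call $\alpha_t$ the learning rate and the vector $\eta_t$ the step size.

We also treat **GAME-Norm**, in which $v_t$ has equal coordinates and each coordinate of $g_t^2$ is replaced by $\|g_t\|^2$.

## 3. GLOBAL SELECTION ANALYSIS

**Assumption 1 (Analytic Model)** *The residual is real-analytic near $\mathbb R^d\times X$, and $r(\theta,0)=0$ for all $\theta$. For every $\theta\in\mathcal F$ and every $j$, the function $\partial_{\theta_j}r(\theta,\cdot)$ is not identically zero.*

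**Assumption 2 (Interpolation)** *The set $Z$ is non-empty and lies in the interior of $\mathcal F$. It is a finite disjoint union of compact smooth submanifolds without boundary, which may be points. The kernel of $\nabla^2f(z)$ is the tangent space of $Z$ at $z$.*

We use two measures of sharpness. For $z\in Z$ and $\eta\in(0,\infty)^d$, put $H=\nabla^2f(z)$ and $K=H^{1/2}\operatorname{diag}(\eta)H^{1/2}$. The first measure is

$$\lambda(z,\eta)=\|K\|=\lambda_{\max}\big(\operatorname{diag}(\eta)\nabla^2f(z)\big).$$

The second accounts for sampling. On $\mathcal N_z=\operatorname{range}H$, define

$$\omega(x)=H^{-1/2}\nabla_\theta r(z,x),\qquad \Omega=\frac1b\sum_{i=1}^b\omega(x_i)\omega(x_i)^\top,\qquad A=I-K\Omega .$$

Then $\mathbb E\,\Omega=I$, and $A$ is one linearized SGD step in the variable $H^{1/2}(\theta-z)$. For a product $M_n=A_n\cdots A_1$ of independent copies, the Lyapunov exponent is

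$$\chi(z,\eta)=\lim_{n\to\infty}\tfrac1n\,\mathbb E\log\|M_n\| .$$

As in [8], we call $z$ *stable* at $\eta$ if $\chi(z,\eta)<0$. Let

$$U=\{\eta:\text{some }z\in Z\text{ is stable at }\eta\},\qquad U_0=\{\eta:s\eta\in U\text{ for all }0<s\le1\}.$$

For GAME-Norm we set $U_0=U$ instead. Lemma 2 shows that $U$ is open and bounded. Throughout, $\bar\eta>\sup_{\eta\in U}\|\eta\|_\infty$.

**Assumption 3 (Reachability)** *For every $\eta\in U$ and $\theta\in\mathcal F\setminus Z$, there is a minimizer $z$, stable at $\eta$, such that suitable finite sequences of batches take projected SGD with step size $\eta$ from $\theta$ arbitrarily close to $z$.*

This assumption concerns plain SGD and asks only that a route exists. It allows spurious local minima.

Let $\alpha_\infty=\lim_t\alpha_t$. If $a=0$, let $\mathcal E$ be the sure event. If $a>0$, let $\mathcal E=\{\liminf_tf(\theta_t)=0\}$ be the event that the data are fitted.

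**Theorem 1** *Suppose that Assumptions 1, 2 and 3 hold, and let $0\le a<1/2$. There are a constant $C$ and a function $\psi\ge0$ with $\psi(s)\to\psi(0)=0$ as $s\to0$, such that for every $\alpha>0$ and every initialization, GAME and GAME-Norm satisfy the following almost surely on $\mathcal E$.*

1. *The step size is bounded away from zero and has no limit point in $U_0$.*
2. $\displaystyle\limsup_{T\to\infty}\frac1{T\alpha_T^2}\sum_{t\le T}f(\theta_t)\le C.$
3. $\displaystyle\limsup_{T\to\infty}\frac1T\sum_{t\le T}\chi(z_t,\eta_t)\le\psi(\alpha_\infty).$

Part 1 says that the step size reaches the stability threshold of every minimizer. Parts 2 and 3 say that the iterate nevertheless sits at minimizers that are, on average, at worst marginally unstable. Only the flattest minimizers can meet both requirements.

**Corollary 1 (Flattest Hessian)** *For every $\delta\in(0,1)$ there is $b_0$ with the following property. In Theorem 1, let $b\ge b_0$, and if $a=0$ let $\alpha$ be small enough. Then almost surely on $\mathcal E$,*

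$$\min_{z\in Z}\lambda(z,\eta_t)\ge2-\delta\quad\text{for all large }t,$$

*while outside a set of times of upper density at most $\delta$,*

$$\|\theta_t-z_t\|\le\delta\quad\text{and}\quad\lambda(z_t,\eta_t)\le2+\delta .$$

For GAME-Norm the step size cancels from these inequalities, which leaves

$$\lambda_{\max}(\nabla^2f(z_t))\le\frac{2+\delta}{2-\delta}\,\min_{z\in Z}\lambda_{\max}(\nabla^2f(z)).$$

**Corollary 2 (Exact Selection)** *In Theorem 1, let $a>0$ and $U_0=U$, the latter being automatic for GAME-Norm. For every $b\ge2$, almost surely on $\mathcal E$, along a set of times of density one,*

$$\|\theta_t-z_t\|\to0,\qquad \chi(z_t,\eta_t)\to0,\qquad \min_{z\in Z}\chi(z,\eta_t)\to0 .$$

For example, suppose that each $z$ has a critical scalar step size $\eta_c(z)$, with $\chi<0$ below it and $\chi>0$ above it. Along these times, the step size of GAME-Norm tends to $\max_Z\eta_c$, and the iterate approaches the set of maximizers of $\eta_c$.

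With a decaying learning rate, a run can be caught by a spurious local minimum. On strict-saddle landscapes the restriction to $\mathcal E$ disappears.

**Proposition 1** *In Theorem 1, suppose that the outward normal derivative of $f$ is positive on every closed face of $\mathcal F$. Suppose also that every critical point in $\mathcal F\setminus Z$ is non-degenerate, is not a local minimum, and has $\mathbb E\,gg^\top\succ0$. Then $\mathbb P(\mathcal E)=1$.*

Finally, we show that the long memory and the condition on $a$ both matter. By ADAM we mean (1) with $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$. AMSGRAD uses the running maximum of this estimate.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold. There are $\beta_*<1$ and disjoint neighborhoods $V$ of the components $Z'$ of $Z$ such that*

$$\mathbb P(\theta_t\in V\text{ for all }t)\to1\qquad\text{as }\alpha\to0\text{ and }\operatorname{dist}(\theta_1,Z')\to0$$

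*for GAME with $1/2<a\le1$, and for ADAM and AMSGRAD with fixed $\beta_2\in[\beta_*,1)$ and $0<a\le1$.*

The schedule $a=1$ analyzed in [2] therefore lies in the trapped regime.

## 4. EXAMPLES

### 4.1. Prescribed Sets of Minimizers

Let $p:\mathbb R^d\to\mathbb R^k$ be analytic, with $2\le k\le d$. Suppose that its zero set in $\mathcal F$ is non-empty and interior, and that its Jacobian $p'$ has rank $k$ and no zero column there. Take $x$ uniform on a unit ball, and set

$$r(\theta,x)=\langle\Psi(\theta),x\rangle,\qquad \Psi(\theta)=p(\theta)\otimes(1,\theta).$$

Then $f$ is a multiple of $\|p\|^2(1+\|\theta\|^2)$, so Assumption 2 holds.

Off $Z$, the vectors $\Psi,\partial_1\Psi,\dots,\partial_d\Psi$ are linearly independent. Indeed, a linear relation reads $(c_0p+p'c)\otimes(1,\theta)+p\otimes(0,c)=0$, which forces $c=0$ and then $c_0=0$. Together with the condition on the columns of $p'$, this gives Assumption 1.

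A batch of $b$ copies of $x$ has gradient $g_j=\langle\Psi,x\rangle\langle\partial_j\Psi,x\rangle$. By linear independence, these gradients fill a ball around $0$, locally uniformly in $\theta\notin Z$. Hence SGD with any step size can follow any path in $\mathcal F\setminus Z$. This set is connected because $k\ge2$, and it is dense in $\mathcal F$. So Assumption 3 holds for every $b$.

### 4.2. Two Wells

Identify $\mathbb R^2$ with $\mathbb C$, and take $p(\theta)=\theta(\theta-1)$ on $\mathcal F=[-1,2]\times[-1,1]$. Then

$$f\propto|\theta|^2|\theta-1|^2(1+|\theta|^2),\qquad \nabla^2f(1)=2\nabla^2f(0).$$

Each factor increases with $|\operatorname{Im}\theta|$, and also as $\operatorname{Re}\theta$ moves away from $[0,1]$. On $(0,1)$, the second derivative of $\log f$ is negative. So the only other critical point is one non-degenerate saddle, and Proposition 1 applies.

Take $0<a<1/2$, a small $\delta$, a large batch and a small $\alpha$, and start next to the sharp minimizer $1$. With probability close to one, ADAM and AMSGRAD never leave its well. With probability one, GAME crosses the barrier and spends all but a fraction $\delta$ of its time within $\delta$ of the flat minimizer $0$.

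## 5. CONCLUSIONS

We showed that a linearly weighted second-order estimate turns ordinary mini-batch noise into a global search for the flattest minimizer. This happens when the learning rate decays like $t^{-a}$ with $a<1/2$, and it fails for $1/2<a\le1$.

The results are asymptotic and do not bound the time of selection. They do not cover momentum, finite training sets or the borderline $a=1/2$. We verified the assumptions for the models of Section 4, but not for standard deep networks, where dead neurons violate Assumption 1.

## 6. REFERENCES

[1] S. Hochreiter and J. Schmidhuber, "Flat minima," *Neural Computation*, vol. 9, 1997.

[2] D. Wang, H. Zhang, T. Xu, F. Shang, H. Liu, Y. Liu, and S. Shen, "GAME: A globally adaptive method for training deep neural networks."

[3] S. J. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," in *ICLR*, 2018.

[4] D. P. Kingma and J. Ba, "Adam: A method for stochastic optimization," in *ICLR*, 2015.

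[5] H. Huang, C. Wang, and B. Dong, "Nostalgic Adam: Weighting more of the past gradients when designing the adaptive learning rate," in *IJCAI*, 2019.

[6] F. Zou, L. Shen, Z. Jie, W. Zhang, and W. Liu, "A sufficient condition for convergences of Adam and RMSProp," in *CVPR*, 2019.

[7] L. Wu, C. Ma, and W. E, "How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective," in *NeurIPS*, 2018.

[8] D. Chemnitz and M. Engel, "Characterizing dynamical stability of stochastic gradient descent in overparameterized learning," arXiv:2407.20209.

[9] J. M. Cohen et al., "Adaptive gradient methods at the edge of stability," arXiv:2207.14484.

[10] Y. Fong and H. Yang, "Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal," arXiv:2608.20638.

[11] Z. Li, T. Wang, and S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," in *ICLR*, 2022.

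[12] X. Li, H. Wen, and K. Lyu, "Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold," in *NeurIPS*, 2025.

[13] K. Zhang, H. Wen, X. Li, and K. Lyu, "Fine-grained analysis of Adam's implicit bias near the minimizer manifold," arXiv:2612.00236.

[14] F. Caporali, J. M. Altschuler, and B. Hanin, "A new algorithmic approach for finding flat minima: Critically damped Polyak stepsizes," arXiv:2611.26475.

[15] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "What is the long-run distribution of stochastic gradient descent? A large deviations analysis," in *ICML*, 2024.

[16] X. Wang and C.-H. Rhee, "Global dynamics of heavy-tailed SGDs in nonconvex loss landscape: Characterization and control," arXiv:2510.20905.

[17] L. Moreau and E. Sontag, "Balancing at the border of instability," *Physical Review E*, vol. 68, 2003.

[18] N. Platt, E. A. Spiegel, and C. Tresser, "On-off intermittency: A mechanism for bursting," *Physical Review Letters*, vol. 70, 1993.

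[19] H. Furstenberg and Y. Kifer, "Random matrix products and measures on projective spaces," *Israel Journal of Mathematics*, vol. 46, 1983.

[20] P. H. Baxendale and D. W. Stroock, "Large deviations and stochastic flows of diffeomorphisms," *Probability Theory and Related Fields*, vol. 80, 1988.

[21] R. Ward, X. Wu, and L. Bottou, "AdaGrad stepsizes: Sharp convergence over nonconvex landscapes," in *ICML*, 2019.

[22] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *Journal of the AMS*, vol. 12, 1999.

---

# Supplementary Materials for "GAME Selects the Globally Flattest Minimum"

## 1. Preliminaries

We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\xi_1,\dots,\xi_{t-1}$. The positive constants $c,C,\gamma$ may change between lines and never depend on $t$ or $\alpha$. The meaning of "large $t$", and the rate of an $o(1)$ term as $t\to\infty$, may depend on $\alpha$.

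Let $R_t=\sqrt{2f(\theta_t)}$. Assumption 2 and compactness give $f\asymp\operatorname{dist}(\cdot,Z)^2$ on $\mathcal F$, and $\|\nabla f\|^2\ge cf$ near $Z$.

**Lemma 1** *Let $Y$ be a convex body, let $\mathcal O$ be a connected complex neighborhood of $Y$, and let $c_0,C_0>0$. There are $C,\gamma>0$ such that*

$$\operatorname{vol}\{y\in Y:|\varphi(y)|\le s\}\le Cs^\gamma\qquad(s>0)$$

*for every holomorphic $\varphi$ on $\mathcal O$ that is real on $Y$ and satisfies $\sup_{\mathcal O}|\varphi|\le C_0$ and $\max_Y|\varphi|\ge c_0$.*

**Proof** This is a standard estimate. The family of such functions is compact by Montel's theorem. For each member $\varphi$ and each $y\in Y$, some directional derivative of some order $k\ge0$ is non-zero at $y$. It stays bounded away from zero on a ball around $y$, for all nearby members.

If $k=0$, small sublevel sets miss this ball. If $k\ge1$, we use the one-dimensional bound [22]: when $|\varphi^{(k)}|\ge c$ on an interval, the set $\{|\varphi|\le s\}$ has length at most $C_k(s/c)^{1/k}$. Fubini's theorem and a finite subcover finish the proof. ∎

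## 2. The Linearized Dynamics

For unit vectors $u,v'\in\mathcal N_z$, let $\varphi(x)=\langle v',\omega(x)\rangle\langle\omega(x),u\rangle$. Both factors are non-zero analytic functions. By compactness, $\max_X|\varphi|\ge c$ uniformly in $z,u,v'$. Since $\varphi(0)=0$, we also have $\max_X|\varphi-y|\ge c/2$ for every real $y$. Lemma 1 gives $\mathbb P(|\varphi(x)-y|\le s)\le Cs^\gamma$ uniformly in $y$, the case of large $|y|$ being trivial.

Now condition on all but one input of the batch, and take $v'=Kv/\|Kv\|$. For unit $u$ and non-zero $v$ in $\mathcal N_z$, we obtain

$$\mathbb P\big(|\langle v,Au\rangle|\le s\|Kv\|/b\big)\le Cs^\gamma, \tag{2}$$

where $C$ and $\gamma$ do not depend on $z$, $\eta$ or $b$.

Put $\Lambda=\sup_{z,x}\|\omega(x)\|^2$ and $\underline L_n=\inf_{\|u\|=1}\mathbb E\log\|M_nu\|$.

**Lemma 2**

*(a) For $\eta$ in a compact subset of $(0,\infty)^d$, we have $n\chi-C\le\underline L_n\le n\chi$ for all $n$ and $z$. The function $\chi$ is continuous.*

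*(b) If $\lambda(z,\eta)(1+\Lambda/b)<2$, then $\chi(z,\eta)<0$.*

*(c) The set $U$ is open and bounded, and $U_0$ contains all small $\eta$.*

*(d) If $\chi(z,\eta)\ge0$, there is $n$ such that $\mathbb E\|M_nu\|^2\ge3$ for all unit $u\in\mathcal N_z$.*

**Proof** (a) The sequence $\overline L_n=\mathbb E\log\|M_n\|$ is subadditive, and $\underline L_n$ is superadditive. Let $v$ be a top right singular vector of $A_n\cdots A_2$. It is independent of $A_1$, and

$$\|M_nu\|\ge\|A_n\cdots A_2\|\,|\langle v,A_1u\rangle| . \tag{3}$$

By (2) and the boundedness of $A$, we get $\underline L_n\ge\overline L_n-C$. Hence $\underline L_n\le n\chi\le\overline L_n\le\underline L_n+C$.

By (2), $\log\|M_n\|$ is uniformly integrable for each fixed $n$, so $\overline L_n$ is continuous. Thus $\chi$ is a locally uniform limit of continuous functions.

(b) We have $\mathbb E\|\Omega u\|^2\le(1+\Lambda/b)\|u\|^2$. Expanding the square gives

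$$\mathbb E\langle Au,K^{-1}Au\rangle\le\langle u,K^{-1}u\rangle-\big(2-\lambda(1+\Lambda/b)\big)\|u\|^2 .$$

So $\mathbb E\|M_n\|^2$ decays geometrically.

(c) Take $v$ in (2) to be a top eigenvector of $K$. This gives $\chi\ge\underline L_1\ge\log(\lambda/b)-C$. By Assumption 1, $\lambda\ge\max_j\eta_jH_{jj}\ge c\|\eta\|$, so $U$ is bounded. The other claims follow from (a) and (b).

(d) By (2), (3) and Jensen's inequality, every unit $u$ satisfies

$$\mathbb E\|M_nu\|^2\ge c\,\mathbb E\|M_{n-1}\|^2\ge c .$$

If the claim fails, then $\mathbb E\|M_n\|^2$ is bounded. A subsequential Cesàro limit of $\mathbb E\,M_n^\top M_n$ then defines a positive definite quadratic form $Q$ with $\mathbb E\,Q(Au)=Q(u)$.

Given $u\ne0$, choose $x$ with $\langle\omega(x),u\rangle\ne0$. Consider the batches with zero, one and two copies of $x$, and with all other inputs equal to $0$. They map $u$ to three distinct collinear points, which cannot lie on one ellipsoid. By continuity, $Q(Au)$ is not almost surely constant.

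Strict concavity and compactness now give $\mathbb E\sqrt{Q(Au)}\le(1-c)\sqrt{Q(u)}$ for all $u$. Therefore $\chi<0$, a contradiction. ∎

**Lemma 3** *There are numbers $\delta_b\to0$ such that, for large $b$ and all $(z,\eta)$ with $\lambda\ge2-3\Lambda/b$,*

$$\chi\ge\log(\min\{\lambda,3\}-1)-\delta_b .$$

**Proof** In this proof the constants do not depend on $b$, and asymptotic notation refers to $b\to\infty$.

Let $n=\lfloor b^{1/8}\rfloor$, and let $\mathcal G$ be the event that $\|\Omega_i-I\|\le b^{-1/3}$ for $2\le i\le n+1$. Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\le Cb^{-5/24}$.

We have $\|I-K\|\le(1+O(1/b))(\lambda-1)$ and $\lambda\le3(\lambda-1)$. So on $\mathcal G$, the product $M=A_{n+1}\cdots A_2$ satisfies

$$\|M-(I-K)^n\|\le Cnb^{-1/3}(\lambda-1)^n .$$

Let $e$ be a top unit eigenvector of $K$. Then $M^\top e=(1-\lambda)^nv$ with $v=e+o(1)$, and so $\|Kv\|\ge1/2$. Condition on $A_2,\dots,A_{n+1}$. By (2), the conditional mean of $\log\|MA_1u\|$ on $\mathcal G$ is at least $n\log(\lambda-1)-C\log b$.

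Next apply (2) with $v=e$ at each step. It shows that the negative part of $\log\|M_{n+1}u\|$ has $L^2$ norm $O(n\log b)$. By the Cauchy–Schwarz inequality, the contribution of $\mathcal G^c$ is at least $-o(n)$. Therefore

$$(n+1)\chi\ge\underline L_{n+1}\ge\mathbb P(\mathcal G)\,n\log(\lambda-1)-o(n),$$

which proves the claim. ∎

## 3. Short-Time Estimates

Let $w_t=v_t/\alpha_t^2$ and $\kappa_t=1/((t+2)\alpha_t^2)$. Then $\eta_t^{-2}=\max\{w_t,\bar\eta^{-2}\}$, and (1) gives

$$w_t=\mu_tw_{t-1}+\kappa_tg_t^2=\frac{\kappa_tS_t}{t+1},\qquad S_t=2v_0+\sum_{s\le t}(s+1)g_s^2,\qquad \mu_t=\frac t{t+2}\Big(\frac{t+1}t\Big)^{2a}. \tag{4}$$

Until the proof of Theorem 2 we assume $a<1/2$. Then $\kappa_t$ tends to zero polynomially, $\mu_t\le1$ and $\mu_t\to1$. Since the gradients are bounded, we have, with a deterministic error,

$$\eta_t=(1+o(1))\,\eta_{t-1}. \tag{5}$$

**Lemma 4**

*(a) The quantities $\|g_t\|$, $\|\theta_{t+1}-\theta_t\|$ and $R_{t+1}$ are at most $CR_t$. Moreover, $\mathbb E_tg_{t,j}^2\ge cR_t^2$ for every $j$.*

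*(b) Almost surely $R_t>0$ for all $t$. For large $t$ and all $s>0$, we have $\mathbb P_t(R_{t+1}\le sR_t)\le Cs^\gamma$.*

*(c) Fix $n$. If $R_t$ is small, then*

$$R_{t+n}/R_t=\|M_nu_t\|+O(R_t)+o(1)$$

*uniformly over the batches. Here $M_n$ is formed at $(z_t,\eta_{t-1})$ from $\xi_t,\dots,\xi_{t+n-1}$, and $u_t$ is the unit vector along $H^{1/2}(\theta_t-z_t)$.*

**Proof** (a) Since $r(z_t,\cdot)\equiv0$, we have $|r(\theta_t,\cdot)|\le CR_t$ on a fixed complex neighborhood of $X$. The upper bounds follow.

The function $r(\theta_t,\cdot)/R_t$ has mean square one, so Lemma 1 applies to it. By Assumption 1 and compactness, Lemma 1 also applies to $\partial_{\theta_j}r(\theta_t,\cdot)$. Thus both exceed some $c$ in absolute value with probability at least $1/2$. Hence $\mathbb E_tg_{t,j}^2\ge b^{-1}\mathbb E_t(r\,\partial_{\theta_j}r)^2\ge cR_t^2$.

(b) If the projection is active, then $\theta_{t+1}\in\partial\mathcal F$ and $R_{t+1}\ge c$. Otherwise $\theta_{t+1}$ is given by one of at most $2^d$ maps $\theta'(\xi)$, according to which coordinates are capped. Each map is analytic because $w_{t-1}>0$, and $\theta'(0)=\theta_t$. So $f(\theta'(\xi))$ vanishes only on a null set.

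Now let $t$ be large. A coordinate can be uncapped only if $\mu_tw_{t-1,j}\ge\bar\eta^{-2}/2$. Since $\kappa_t\to0$, every relevant map extends holomorphically to a fixed complex neighborhood of $X^b$, where $\|\theta'-z_t\|\le CR_t$. By Cauchy's estimates, we can shrink this neighborhood so that $\theta'$ takes values in a fixed convex complex domain on which $f$ and its second derivatives are bounded.

As $f$ vanishes to second order at $z_t$, the function $f(\theta'(\xi))/f(\theta_t)$ is uniformly bounded. It equals one at $\xi=0$, so Lemma 1 applies.

(c) For $z\in Z$, Taylor's formula gives

$$g(\theta,\xi)=H^{1/2}\Omega H^{1/2}(\theta-z)+O(\|\theta-z\|^2),\qquad \sqrt{2f(\theta)}=\|H^{1/2}(\theta-z)\|+O(\|\theta-z\|^2).$$

For $n$ steps the iterate stays within $O(R_t)$ of $z_t$, so it is not projected. By (5), each step multiplies $H^{1/2}(\theta_s-z_t)$ by the corresponding matrix $A$, up to an error $O(R_t^2)+o(1)R_t$. ∎

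**Lemma 5** *There is $C_1$ such that almost surely, for all large $t$, the step size lies in the cone $\mathcal C=\{\eta>0:\max_j\eta_j\le C_1\min_j\eta_j\}$.*

**Proof** For GAME-Norm take $C_1=1$. For GAME, let $Y_s=g_{s,i}^2-C'g_{s,j}^2$. By Lemma 4(a), a large $C'$ gives $\mathbb E_sY_s\le-R_s^2$ and $|Y_s|\le CR_s^2$. So $\mathbb E_se^{\vartheta Y_s}\le1$ for all $\vartheta$ in some interval $[0,\vartheta_0]$. It follows that

$$\mathbb P\Big(\sum_{s\le t}\frac{s+1}{t+1}Y_s>\log^2t\Big)\le e^{-\vartheta_0\log^2t}.$$

The Borel–Cantelli lemma and (4) give $w_{t,i}\le C'w_{t,j}+o(1)$. Hence $\eta_{t,i}^{-2}\le(C'+1)\eta_{t,j}^{-2}$ for large $t$. ∎

## 4. Growth of the Step Size

The next lemma is the main step. While any minimizer is stable, the accumulated loss is bounded in expectation, wherever the iterate starts.

**Lemma 6** *Every $\eta^\circ\in U$ is the center of an open ball $B$, with closure in $U$, such that for large $t$,*

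$$\mathbb E_t\sum_{t\le s<\tau}R_s^2\le C_B,\qquad\text{where }\tau=\inf\{s\ge t:\eta_{s-1}\notin B\}.$$

**Proof** We give each point of $\mathcal F$ a neighborhood $V$ and a ball $B$ around $\eta^\circ$. They are chosen so that one of three estimates holds whenever $t$ is large, $\theta_t\in V$ and $\eta_{t-1}\in B$.

*Type 1: a minimizer $z$ that is stable at $\eta^\circ$.* We claim that

$$\mathbb P_t\Big(\sum_{t\le s<\tau}R_s^2\le1\Big)\ge\frac12 . \tag{6}$$

Form $M_n$ at $(z,\eta^\circ)$. Choose $n$ and $\delta>0$ with $\mathbb E\log(\|M_n\|+\delta)<0$. Then choose $q\in(0,1]$ with $\varrho=\mathbb E(\|M_n\|+\delta)^q<1$. By Lemma 4(c), there are a neighborhood $V'$ of $z$ and a ball $B$ such that, for large $s$,

$$R_{s+n}\le(\|M_n\|+\delta)R_s\qquad\text{whenever }\theta_s\in V'\text{ and }\eta_{s-1}\in B .$$

Let $\sigma$ be the first time of the form $t+kn$ at which one of these two conditions fails. Then

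$$\mathbb E_t\sum_{k:\,t+kn<\sigma}R_{t+kn}^q\le\frac{R_t^q}{1-\varrho}.$$

With probability at least $1/2$, the sum is at most twice this bound. In that case $\sum_{t\le s<\sigma}R_s\le CR_t$, because $q\le1$ and $R_{s+1}\le CR_s$. The iterate then moves by at most $CR_t$ up to time $\sigma$. For a small enough $V\subset V'$, it cannot leave $V'$, so $\sigma\ge\tau$ and (6) follows.

*Type 2: a minimizer that is not stable at $\eta^\circ$.* Lemmas 2(d) and 4(c) give $n$, $V$ and $B$ such that

$$\mathbb E_tR_{t+n}^2\ge2R_t^2 . \tag{7}$$

*Type 3: a point outside $Z$.* By Assumption 3, some sequence of $n$ batches takes SGD from this point into a Type 1 neighborhood, which we call the target. By continuity and (5), the same holds for (1) with nearby starting points, step sizes and batches. So $\theta_{t+n}$ lies in the target with conditional probability at least some $\pi>0$.

Choose a finite subcover of $\mathcal F$ and add the targets to it. Take the smallest of the balls and the smallest $\pi$. We divide the run into rounds, according to a neighborhood that contains the iterate when the round starts. No round starts at or after $\tau$.

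- A Type 1 round lasts until its sum of $R_s^2$ exceeds one or $\tau$ is reached. It may last forever.
- A Type 2 round lasts $n$ steps.
- A Type 3 round lasts $n$ steps. If it has then reached its target before $\tau$, it continues as a Type 1 round.

Each round of Type 1 or 3 contributes a bounded amount. By (6), it is the last round with conditional probability at least $\pi/2$. So the number $J$ of such rounds satisfies $\mathbb E_tJ\le2/\pi$.

By (7), a Type 2 round starting at time $s$ contributes at most $CR_s^2\le C\,\mathbb E_s(R_{s+n}^2-R_s^2)$. The increments of $R^2$ telescope along each string of consecutive Type 2 rounds, and there are at most $J+1$ strings. Hence the Type 2 rounds among the first $k$ rounds contribute at most $C(1+\mathbb E_tJ)$ in expectation. Letting $k\to\infty$ completes the proof. ∎

Fix a countable family of such balls that covers $U$. The bound in Lemma 6 also holds from stopping times, and $R_s$ is bounded. Repeated use of Markov's inequality therefore gives the sum an exponential tail. By the Borel–Cantelli lemma, almost surely, for each ball the sum is at most $\log^2t$ for all large $t$.

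Insert this in (4), and use $\kappa_t\log^2t\to0$. For each ball $B$ of the family, uniformly in $t'>t$,

$$\eta_t,\dots,\eta_{t'-1}\in B\quad\Longrightarrow\quad w_{t'}=(t/t')^{2-2a}w_t+o(1). \tag{8}$$

The cap is inactive near $U$, so there $\eta=w^{-1/2}$. Thus (8) says that inside $U$ the step size moves outward along rays. Let $W(\eta)=\sum_j\eta_j^{-2}$ and $W_t=W(\eta_t)$.

**Lemma 7** *The following hold almost surely.*

*(a) If $\{\eta\in\mathcal C:W(\eta)=\ell\}\subset U$ and $W_t\le\ell$ infinitely often, then $\limsup_tW_t\le\ell$.*

*(b) If $\eta^\circ\in U$ is a limit point of $(\eta_t)$, then so is $s\eta^\circ$ for all $s<1$ close enough to one.*

**Proof** (a) The level set is compact. So there are $\delta>0$ and finitely many balls of the family such that the $2\delta$-neighborhood of each of its points lies in one of them.

Suppose that $W_{t-1}\le\ell<W_t$ for a large $t$. By (5) and Lemma 5, $\eta_t$ is within $o(1)$ of the level set. Hence its $\delta$-neighborhood lies in one of these balls $B$.

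By (8), the step size leaves $B$ at a finite time $t'$, and $W\le\ell+o(1)$ until then. At time $t'$ it has moved by at least $\delta$. So (8) forces $t/t'\le1-c$, and then $W_{t'}<\ell$. Every late excursion above $\ell$ therefore has height $o(1)$.

(b) Take a ball $B$ of the family that contains $\eta^\circ$, and take $s<1$ with $s\eta^\circ\in B$. Suppose that $\eta_{t_k}\to\eta^\circ$. Let $t_k'$ be the smallest integer that is at least $s^{1/(1-a)}t_k$ and for which the step size stays in $B$ on $[t_k',t_k]$. By (8),

$$\eta_{t_k'}=(t_k'/t_k)^{1-a}\eta^\circ+o(1).$$

This point is close to the segment $[s\eta^\circ,\eta^\circ]\subset B$, so (5) gives $\eta_{t_k'-1}\in B$. By minimality, $t_k'=\lceil s^{1/(1-a)}t_k\rceil$. Hence $\eta_{t_k'}\to s\eta^\circ$. ∎

## 5. Proof of Theorem 1 and Its Corollaries

**Step 1: on $\mathcal E$, the step size does not tend to zero.** For $a=0$ this is clear, because $v_t$ is bounded. Let $a>0$.

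Suppose that $t$ is large, that $\eta_{t-1}\in\mathcal C$ is small, and that $f(\theta_t)\le h$ for a small constant $h$. There is then no projection. Smoothness, (5) and $\|\nabla f\|^2\ge cf$ give

$$\mathbb E_tf(\theta_{t+1})\le(1-c\|\eta_{t-1}\|)f(\theta_t).$$

So $\min\{f(\theta_t),h\}$ is a supermartingale for as long as the step size is small and in $\mathcal C$. Start it at each large integer time, and stop it when this condition fails. Almost surely on $\mathcal E\cap\{\eta_t\to0\}$, the supermartingale convergence theorem gives

$$f(\theta_t)\to0,\qquad\sum_t\|\eta_{t-1}\|f(\theta_t)<\infty .$$

On this event the cap is eventually inactive, and (4) yields

$$\sqrt{W_t}-\sqrt{W_{t-1}}\le\frac{C\kappa_tf(\theta_t)}{\sqrt{W_{t-1}}}\le C\kappa_t\|\eta_{t-1}\|f(\theta_t).$$

Thus $W_t$ is bounded, which contradicts $\eta_t\to0$.

**Step 2: proof of part 1.** By Step 1 and Lemma 5, $W_t\le\ell$ infinitely often for some large $\ell$. For large $\ell$, the level set in $\mathcal C$ consists of small vectors and so lies in $U$. Lemma 7(a) shows that $W_t$ is bounded. The limit points of $(\eta_t)$ therefore form a compact subset of $\mathcal C$.

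Suppose that $\eta^\circ\in U_0$ is a limit point. For GAME, take the least $s\in(0,1]$ such that $s\eta^\circ$ is a limit point. Then $s\eta^\circ\in U$, and Lemma 7(b) gives a smaller one, a contradiction.

For GAME-Norm, Lemma 7(b) gives a segment of limit points inside $U$. The level sets of $W$ in $\mathcal C$ are single points. A level in the interior of the segment then contradicts Lemma 7(a).

This proves part 1. Since $U_0$ contains all small vectors, we also have $\eta_t\in[c,\bar\eta]^d$ for large $t$, with $c$ independent of $\alpha$.

**Step 3: proof of part 2.** By Step 2, $v_t\le C\alpha_t^2$ for large $t$. Equation (4) then gives $\sum_{t/2<s\le t}\|g_s\|^2\le Ct\alpha_t^2$. Since $a<1/2$, summing over dyadic blocks gives

$$\sum_{s\le T}\|g_s\|^2\le CT\alpha_T^2+O(1).$$

Lévy's extension of the Borel–Cantelli lemma shows that $\sum_{s\le T}\mathbb E_s\|g_s\|^2$ is either bounded or asymptotic to the left side. Lemma 4(a) and $T\alpha_T^2\to\infty$ give part 2.

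**Step 4: proof of part 3.** Fix $n$, and let $Y_t=R_{t+n}/R_t$. By Lemma 4(a) and (b), $\mathbb E_t(\log Y_t)^2\le C_n$ for large $t$.

The sums $\sum_{t\le T}\log Y_t$ telescope, and they are bounded above because $R_t$ is bounded. Apply the martingale strong law on each residue class modulo $n$. It gives, almost surely,

$$\limsup_{T\to\infty}\frac1T\sum_{t_0\le t\le T}\mathbb E_t\log Y_t\le0 \tag{9}$$

for a large fixed $t_0$.

For $s\in(0,1)$, the function $y\mapsto\log\max\{y,s\}$ is $1/s$-Lipschitz. Truncating $Y_t$ at $s$ therefore gives

$$\mathbb E_t\log Y_t\ge\mathbb E_t\log\|M_nu_t\|-\frac{\mathbb E_t\big|Y_t-\|M_nu_t\|\big|}{s}-\frac{C_n}{|\log s|}.$$

Choose $s$ so that the last fraction is at most $1/2$. By Lemma 4(c), the middle fraction is at most $1/2$ when $t$ is large and $R_t$ is below a threshold that depends only on $n$. Above that threshold we use $\mathbb E_t\log Y_t\ge-\sqrt{C_n}$. With Lemma 2(a), the two cases give

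$$\mathbb E_t\log Y_t\ge n\chi(z_t,\eta_{t-1})-C-C_n'R_t^2$$

for large $t$ and $\eta_{t-1}\in[c,\bar\eta]^d$. Here $C$ does not depend on $n$.

Combine this with (9) and part 2. By (5) and continuity we may replace $\eta_{t-1}$ by $\eta_t$. We obtain part 3 with

$$\psi(s)=\inf_{n\ge1}\big(C/n+C_n''s^2\big).$$

This function tends to $\psi(0)=0$ as $s\to0$. ∎

**Proof of Corollary 1.** By part 1, every limit point $\eta$ has a multiple $s\eta\notin U$ with $s\le1$. Lemma 2(b) gives $\lambda(z,\eta)\ge2-2\Lambda/b$ for every $z\in Z$. So $\min_z\lambda(z,\eta_t)\ge2-3\Lambda/b$ for large $t$, which is the first claim.

By Lemma 3, there are $\varepsilon_b\to0$ such that for large $t$,

$$\chi(z_t,\eta_t)\ge\log(1+\delta)\,\mathbf 1\{\lambda(z_t,\eta_t)>2+\delta\}-\varepsilon_b .$$

By part 3, the times with $\lambda(z_t,\eta_t)>2+\delta$ have upper density at most $(\varepsilon_b+\psi(\alpha_\infty))/\log(1+\delta)$. By part 2, the times with $\|\theta_t-z_t\|>\delta$ have upper density at most $C\alpha_\infty^2/\delta^2$. Take $b$ large and then, if $a=0$, take $\alpha$ small. ∎

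**Proof of Corollary 2.** Part 1 and continuity give

$$\chi(z_t,\eta_t)\ge\min_z\chi(z,\eta_t)\ge-o(1).$$

By parts 2 and 3, the Cesàro means of $f(\theta_t)+|\chi(z_t,\eta_t)|$ tend to zero. So this non-negative sequence tends to zero along a set of density one, and all three limits follow. ∎

## 6. Proof of Proposition 1

Let $a>0$ and fix $h>0$. We show that the event that $f(\theta_t)\ge h$ for all large $t$ has probability zero.

On this event, Lemma 4(a) and the martingale strong law give $\liminf_tv_{t,j}\ge ch$. So $D_t=\operatorname{diag}(v_t^{-1/2})$ eventually lies in a fixed compact set $\mathcal D$ of positive diagonal matrices. Near $\mathcal D$ it changes by $O(1/t)$ per step, and the cap is inactive for large $t$.

Fix $D\in\mathcal D$. We modify $f$ near each of the finitely many critical points $\theta^*$ in $\{f\ge h\}$. The matrix $D\nabla^2f(\theta^*)$ has a left eigenvector $e$ with a negative eigenvalue $-\nu$. With $y=\langle e,\theta-\theta^*\rangle$, we have

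$$\langle e,D\nabla f(\theta)\rangle=-\nu y+O(\|\theta-\theta^*\|^2).$$

Add to $f$ the function $L\delta^2\exp(-y^2/\delta^2)\rho(\theta)$. Here $\rho\ge0$ is a smooth cutoff that equals one near $\theta^*$ and is supported away from $\partial\mathcal F$ and the other critical points. Call the resulting function $\Phi$.

Since $\nabla^2\Phi(\theta^*)=\nabla^2f(\theta^*)-2Lee^\top$, a large $L$ makes $\mathbb E\langle Dg,\nabla^2\Phi\,Dg\rangle\le-1$ at $\theta^*$. The added function contributes to $\langle\nabla\Phi,D\nabla f\rangle$ a non-negative term and an error $O(L\delta\|\theta-\theta^*\|^2)$. So for small $\delta$,

$$\langle\nabla\Phi,D\nabla f\rangle\ge c\|\nabla f\|^2\qquad\text{on }\{f\ge h\}.$$

Since $\|\nabla\Phi\|\le C\|\nabla f\|$, both estimates persist, with worse constants, for matrices near $D$. By compactness there is $\varepsilon>0$ such that, whenever $t$ is large and $D_{t-1}\in\mathcal D$, one of finitely many functions $\Phi$ works throughout $[t,(1+\varepsilon)t]$.

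By the boundary condition, projection after a small step can only lower $\Phi$. In this window, while $f(\theta_s)\ge h$,

$$\mathbb E_s\Phi(\theta_{s+1})-\Phi(\theta_s)\le-c\alpha_s\|\nabla f(\theta_s)\|^2+\frac{\alpha_s^2}2\,\mathbb E_s\langle D_{s-1}g_s,\nabla^2\Phi(\theta_s)D_{s-1}g_s\rangle+O\Big(\alpha_s^3+\frac{\alpha_s}s\Big).$$

The second term is at most $-c\alpha_s^2$ near the critical points, and the first term dominates elsewhere. So the right side is at most $-c\alpha_s^2$ for large $s$.

As $\Phi$ is bounded, optional stopping shows that $f\ge h$ holds throughout the window with conditional probability at most $C/(t\alpha_t^2)$. This tends to zero because $a<1/2$. Letting $h$ run through $1/k$ proves the proposition. ∎

## 7. Proof of Theorem 2

Choose disjoint compact neighborhoods $V\subset\operatorname{int}\mathcal F$ of the components, containing no critical points outside $Z$. Choose $h>0$ with $f>3h$ on each $\partial V$. In both cases below, all steps are uniformly small as $\alpha\to0$. So it suffices to bound the probability that $f(\theta_t)$ ever exceeds $5h/2$. There is no projection before that time.

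**GAME with $a>1/2$.** Now $|\eta_{t,j}g_{t,j}|\le\kappa_t^{-1/2}\le2\alpha(t+1)^{1/2-a}$. In the manner of [21], let $\tilde\eta_t\le\eta_t$ be the step size obtained by replacing each $g_{t,j}^2$ with its upper bound $CR_t^2$. It does not depend on $\xi_t$. By Lemma 4(a),

$$(\eta_{t,j}-\tilde\eta_{t,j})|g_{t,j}|\le C\eta_{t,j}|g_{t,j}|\,\kappa_t\tilde\eta_{t,j}^2R_t^2\le C\kappa_t^{-1/2}\,\mathbb E_t[\kappa_t\eta_{t,j}^2g_{t,j}^2].$$

Since $\mathbb E_t\langle\nabla f(\theta_t),\tilde\eta_tg_t\rangle\ge0$, smoothness gives

$$\mathbb E_tf(\theta_{t+1})\le f(\theta_t)+C\kappa_t^{-1/2}\sum_j\mathbb E_t[\kappa_t\eta_{t,j}^2g_{t,j}^2].$$

By (4),

$$\sum_{t\le T}\kappa_t\eta_{t,j}^2g_{t,j}^2\le\sum_{t\le T}\frac{S_{t,j}-S_{t-1,j}}{S_{t,j}}\le\log\frac{S_{T,j}}{S_{0,j}}\le C\log(T+1).$$

Summing over dyadic blocks bounds the total error by $C\alpha\sum_k(k+1)2^{k(1/2-a)}\le C\alpha$. By optional stopping, $f(\theta_t)$ ever exceeds $2h$ with probability at most $(f(\theta_1)+C\alpha)/(2h)$.

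**ADAM and AMSGRAD.** Let $N=1/(1-\beta_2)$. Step $s$ has length at most $C\alpha_s\sqrt N$. We use blocks of $n=\lceil N^2\rceil$ steps that start at positive multiples of $n$. The motion before the first block tends to zero with $\alpha$.

Consider a block that starts at time $t$ with $\theta_t\in V$ and $h\le f(\theta_t)\le2h$. Within it, $\alpha_t/2\le\alpha_s\le\alpha_t$. For small $\alpha$, the whole block lies in $V\cap\{h/2\le f\le5h/2\}$. On this set $\|\nabla f\|\ge c$ and $\mathbb E\,g_j^2\ge c$, with $c$ independent of $N$.

Take a time $s$ after the first $\lceil N\rceil$ steps of the block. By Azuma's inequality, all coordinates of $v_{s-1}$ exceed a constant, except with probability $Ce^{-cN}$. When they do, the vector $\eta_s/\alpha_s$ is bounded below and differs from $\eta_{s-1}/\alpha_{s-1}$ by $O(1/N)$, for both methods. Therefore

$$\mathbb E_s\langle\nabla f(\theta_s),\eta_sg_s\rangle\ge\alpha_s(c-C/N).$$

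In all other cases we use the bound on the step length. For $N$ large and then $\alpha$ small,

$$\mathbb E_tf(\theta_{t+n})-f(\theta_t)\le-\alpha_t\big(cN^2-CN^{3/2}-CN^{5/2}e^{-cN}\big)+C\alpha_t^2N^3\le-\alpha_t .$$

This choice of $N$ fixes $\beta_*$.

The block increments are at most $C_N\alpha_t$ in absolute value, and the learning rate decreases. Hence, for some $c_N>0$, the process $\exp(c_Nf(\theta_{t+kn})/\alpha_t)$ is a supermartingale in $k$ while $f$ stays in $[h,2h]$.

An excursion above $h$ that begins at a block time $t$ starts below $3h/2$. It therefore exceeds $2h$ at a block time, before returning below $h$, with probability at most $\exp(-c_Nh/(2\alpha_t))$. Since $a>0$, the sum of these bounds over $t$ tends to zero as $\alpha\to0$. ∎
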